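# Learning Quickly When Only the Hypothesis Is Remembered

Claude

*Autonomous unpublished manuscript*

**Keywords:** On-line learning, mistake bounds, Littlestone dimension, incremental learning, bounded memory

**Abstract.** Littlestone (1988) defined the current hypothesis of an on-line learner to be the function that gives its next prediction. The state of a learner usually contains much more than this function. We ask how many mistakes are needed when it contains nothing more, so that each hypothesis is determined by the previous hypothesis, as a function, and one counterexample. We prove that every class with optimal mistake bound $d$ can be learned in this way with a number of mistakes polynomial in $d$. The bound does not depend on the size of the class or of the instance space. We also prove that some classes require $\Omega(d^2)$ mistakes. If the instances carry a few attributes that are known to be irrelevant, then $O(d^2)$ mistakes suffice.

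## 1. Introduction

The algorithms of Littlestone (1988) know more than they predict. The halving algorithm and the standard optimal algorithm keep a version space, and WINNOW keeps a vector of weights. Many version spaces, and many weight vectors, give the same predictions. Littlestone treats the state as a representation of the current hypothesis, and he observes that any learner can be put in a normal form in which the hypothesis changes only after a mistake.

We consider a stronger normal form, in which the hypothesis *is* the state. We call such a learner *memoryless*. In the terms of Angluin (1987), each of its equivalence queries is determined by the previous query and the counterexample to it. Let $opt(C)$ be the optimal mistake bound of a class $C$, now called its Littlestone dimension, and let $mem(C)$ be the best bound of a memoryless learner. Our main result is

$$mem(C)\le (opt(C)+2)^{O(1)}$$

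for every class on a finite instance space. We also show that the exponent must be at least 2. We do not determine the best exponent, and we ignore computation time.

It is tempting to hide the state in the hypothesis by altering a few predictions. But the adversary can present exactly the altered instances, so that each hidden bit may cost a mistake. It can continue until the learner predicts some concept exactly, and at that moment nothing is hidden. A memoryless learner must therefore make progress even though its memory is repeatedly erased.

The closest earlier model is iterative learning in the limit (Wiehagen, 1976; Lange & Zeugmann, 1996). There the conjecture is a program, which can store information without changing the function that it computes. Jain, Kötzing, Ma, and Stephan (2014) consider one-to-one hypothesis spaces, which remove this possibility. Floyd (1989) studies learners that retain few examples, and Kleinberg, Mehrotra, Saberi, and Velegkas (2026) study language generation with little or no memory. We know of no published bound on $mem(C)$ in terms of $opt(C)$.

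We borrow several ideas. Our certificates are a form of the irreducibility of Ghazi, Golowich, Kumar, and Manurangsi (2021a), and we count them by an argument in the style of Bollobás (1965). Enlarging a class by its locally consistent functions comes from Chase and Freitag (2020). The counting of branches comes from Ben-David, Pál, and Shalev-Shwartz (2009) and Bhaskar (2021). Lemma 2 is a variant of a result of Hanneke, Livni, and Moran (2021).

## 2. The setting

The instance space $X$ is finite and linearly ordered. We identify functions $X\to\{0,1\}$ with subsets of $X$. We write $u\Delta v$ for the set on which $u$ and $v$ differ, $\mathrm{dist}(u,v)$ for its size, and $u\oplus A$ for $u$ with its values on $A$ reversed. The target is always denoted $f$, and an example is *true* if it agrees with $f$. Logarithms have base 2. Unspecified choices are made by a fixed rule.

**Definition 1** A *memoryless learner* consists of an initial function $h_0$ and a rule $U$. After a mistake at $x$, it replaces its hypothesis $h$ by $U(h,x)$. The least mistake bound of such a learner for $C$ is $mem(C)$.

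Allowing updates after correct predictions would not help, since the adversary may present only counterexamples.

We use three results of Littlestone (1988). The number $opt(V)$ is the greatest height of a complete mistake tree for $V$, with $opt(\emptyset)=-1$. It is at least the VC dimension of $V$. When a point splits a non-empty class in two, one of the parts has a smaller value of $opt$.

We also use the following standard facts.

**(A)** In a complete binary tree of instances of height $n$, the members of $V$ follow at most $(n+1)^{opt(V)}$ branches. Indeed, a branch is determined by the trials at which the standard optimal algorithm errs. The same bound holds for the number of restrictions of $V$ to $n$ points.

**(B)** Let a family of subsets of a finite set $Y$ have VC dimension at most $D$. For each constant $\varepsilon>0$ there is an *$\varepsilon$-net* of $O(D)$ points of $Y$, that is, a set meeting every member of size at least $\varepsilon|Y|$ (Blumer, Ehrenfeucht, Haussler, & Warmuth, 1989).

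**(C)** Consider such a family, and let $1/\omega$ exceed a suitable polynomial in $D$, $s$ and $1/\varepsilon$. Every measure of mass at most $s$ can be approximated within $\varepsilon$, on all members of the family, by a measure whose atoms are multiples of $\omega$. Neither the mass nor the support increases (Vapnik & Chervonenkis, 1971).

**(D)** Among more than $n!\,t^n$ distinct sets of size at most $n$, some $t$ form a *sunflower*: each is the union of a common *core* and its own *petal*, and the petals are disjoint (Erdős & Rado, 1960).

**(E)** Suppose that each of finitely many objects has a probability distribution on candidates, and that no candidate receives total probability more than 1. Then the objects can be given distinct candidates from their supports. This follows from Hall's theorem.

**Definition 2** Fix a class $\mathcal A$. Let $\mathcal A[a,S]$ consist of the members of $\mathcal A$ that agree with the function $a$ on $S$. The *cost* of $S$ for $a$ is $2\,opt(\mathcal A[a,S])+|S|$. The *certificate* $S(a,E)$ is a set of least cost among those disjoint from $E$. The *rank* of $a$ is the cost of $S(a,\emptyset)$.

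If $opt(\mathcal A)\le D$, then certificates have at most $2D+2$ points, and members of $\mathcal A$ have rank between $0$ and $2D$.

**Lemma 1** *Let $S=S(a,E)$, and suppose that $\mathcal A[a,S]$ is non-empty. If $a'$ agrees with $a$ on $S$ and differs from it at a point $x\notin E$, then the cost of $S\cup\{x\}$ for $a'$ is less than the cost of $S$ for $a$.*

PROOF: By minimality, $opt(\mathcal A[a,S\cup\{x\}])=opt(\mathcal A[a,S])$. Hence the other part of $\mathcal A[a,S]$, which is $\mathcal A[a',S\cup\{x\}]$, has a smaller value of $opt$. ∎

## 3. The cost of forgetting

We first show that memory is worth more than a constant factor.

**Theorem 1** *For every $k\ge1$ there is a class $C$ with $opt(C)<10(k+1)$ and $mem(C)\ge k(k+1)$.*

PROOF: Let $X=\mathbf F_p^{k+1}$ for a large prime $p$. Let $C$ consist of the sets $A\cup O$, where $A$ is empty or an affine subspace of dimension at most $k$, and $|O|\le k$.

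Consider a branch of a complete mistake tree of height $n=10(k+1)$, followed by $A\cup O$. Mark the trials at which a point of $A$ appears outside the affine span of the earlier points of $A$. Separately, mark those at which a point of $O\setminus A$ appears. There are at most $k+1$ marks of each kind, and the marks determine the branch. There are at most $2^{0.47n}$ ways to mark at most a tenth of the trials, so $2^n\le2^{0.94n}$. Thus no such tree exists.

Now suppose that a memoryless learner has mistake bound $M<k(k+1)$. To *wipe* a hypothesis $u$, repeatedly present the first point at which the learner predicts 1, with label 0. Stop when the hypothesis is empty or $M+1$ mistakes have been made. Let $W(u)$ be the set of points presented. For a subspace $A$, put $B_0(A)=\emptyset$ and

$$B_{i+1}(A)=B_i(A)\cup\bigcup\{W(u):u\Delta A\subseteq B_i(A)\}.$$

The size of $B_k(A)$ has a bound independent of $p$.

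Choose a uniformly random chain $A_0\subset\dots\subset A_k$ of affine subspaces with $\dim A_j=j$. The adversary first wipes $h_0$. In phase $j=0,\dots,k$ it presents counterexamples labeled by $A_j$ until the hypothesis equals $A_j$. For $j\ge1$, it tries to take the counterexample at step $t=0,\dots,k$ of the phase from outside $B_{k-t}(A_j)$. It stops if this is impossible, or after $M+1$ mistakes in all.

A fixed point outside $A_{j-1}$ lies in $A_j$ with probability at most $1/p$, where $A_{-1}=\emptyset$. Given $A_j$, a fixed point lies in $A_{j-1}$ with probability at most $1/p$. For large $p$ we can therefore fix a chain such that, for every $j$, the set $A_j$ contains no point labeled 0 before phase $j$, and $A_{j-1}$ misses $B_k(A_j)$.

We claim that the adversary always finds the point it wants. At step 0 this holds because $A_j\setminus A_{j-1}$ is large. Suppose that it fails at step $t\ge1$, with hypothesis $u$. Then $u\Delta A_j\subseteq B_{k-t}(A_j)$, so $W(u)\subseteq B_{k-t+1}(A_j)$. Let $O$ be the set of positive examples of this phase, so $|O|\le k$. The set $W(u)$ misses both $O$ and $A_{j-1}$. Thus the whole run, followed by the wiping of $u$, is consistent with $A_{j-1}\cup O\in C$.

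The wiping must then reach the empty hypothesis, which the learner has held before. The adversary can repeat the intervening examples forever, a contradiction. Hence each of the phases $1,\dots,k$ contains at least $k+1$ mistakes, contrary to the choice of $M$. ∎

The next theorem introduces the plan of our upper bound in a case where hiding information is easy.

**Theorem 2** *Let $opt(C)=d\ge1$. Append $k$ Boolean attributes to each instance, and let $C'$ consist of the functions of $C$, extended so as to ignore them. For some $k=\log(d\log(2|X|))+O(1)$ we have $mem(C')=O(d^2)$.*

PROOF: Take certificates with respect to $C$. The learner holds a set $S$ of true examples, initially empty, whose cost for $f$ is at most $2d$. Let $h$ be the hypothesis of the standard optimal algorithm for $C[f,S]$. The learner tries to verify, one point at a time, that $f$ agrees with $h$ on $S(h,\emptyset)$.

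While verifying $z$, it predicts according to $h$ except on the $2^k$ copies of $z$. There it writes a non-constant word naming its state. There are at most $(2|X|+1)^{2d}(2d+2)$ states, so enough words are available. A mistake either verifies $z$ or refutes $h$. In the latter case the example is added to $S$, which lowers the cost.

When every point is verified, the learner predicts $h$ everywhere. It replaces $S$ by $S(h,\emptyset)$, which costs no more and is determined by $h$. By Lemma 1, the next mistake again lowers the cost. Thus there are at most $2d$ refutations, separated by at most $2d+2$ verifications. ∎

## 4. The general upper bound

**Theorem 3** *There is an absolute constant $c$ such that $mem(C)\le(opt(C)+2)^c$ for every non-empty class $C$ on a finite instance space.*

The proof occupies Sections 4 through 7. As in Theorem 2, the learner alternates between *searching*, when its hypothesis encodes a state, and *resting*, when it does not. It writes only on points where either label would be informative. We call these points its *room*.

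There are two difficulties. First, a stored example may take $\log|X|$ bits, which can far exceed the room. We show that when too many states compete for the same hypotheses, their examples form a sunflower and the states can be merged. Second, the room may become too small to hold any state. The learner then simply corrects its hypothesis one point at a time, and we arrange that the searches undo few of these corrections.

Fix $d\ge opt(C)$. Let $F$ be a power of $d$ whose constant exponent is chosen last. A quantity is *small* if it is bounded by a polynomial in $d$ that does not depend on this exponent. We choose $F$ to exceed $d^{10}$ times every small quantity that occurs. We may assume that $d$ exceeds a large absolute constant. In particular, every polynomial in $d$ that occurs is less than $2^d$. Put

$$K=Fd^2,\quad m=F/d^3,\quad T=d^3,\quad M=d^2,\quad \delta=10^{-5},\quad \eta=10^{-7},\quad \rho=10^{-13}K.$$

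We need a substitute for the total weight of a version space. Let $\varphi$ be a non-negative function on a class. Given a tree of instances of height $n$, add up, over its branches, the largest weight of a function following the branch (zero if there is none). Let $Z_n(\varphi)$ be the maximum of this sum over all trees. Then $Z_n$ is monotone, subadditive and positively homogeneous, and $Z_n(\varphi)\ge\max\varphi$. Let $\varphi_{x,y}$ equal $\varphi$ on the functions with value $y$ at $x$, and zero elsewhere. Joining two trees under the root $x$ gives

$$Z_{n+1}(\varphi)\ge Z_n(\varphi_{x,0})+Z_n(\varphi_{x,1})\ge Z_n(\varphi).\tag{1}$$

In a maximizing tree, select a heaviest function on each branch that is followed. Let $\pi_n(\varphi)$ be the distribution on the selected functions that is proportional to $\varphi$. Then

$$Z_n(\varphi_{x,y})\ge \Pr_{g\sim\pi_n(\varphi)}[g(x)=y]\cdot Z_n(\varphi).\tag{2}$$

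**Lemma 2** *Let $opt(\mathcal R)$ and $1/\theta$ be small. There is a rule that maintains a distribution on the members of $\mathcal R$ consistent with the examples received, with the following property. If each example is contradicted with probability more than $\theta$ under the current distribution, then no member remains after a small number of examples.*

PROOF: Choose a small $n$ with $(1+\theta)^n>(n+1)^{opt(\mathcal R)}$. Let $\varphi_j$ be the indicator of the members remaining after $j$ examples, and use $\pi_{n-j-1}(\varphi_j)$. By (1) and (2), $Z_{n-j}(\varphi_j)\ge(1+\theta)Z_{n-j-1}(\varphi_{j+1})$. By (A), $Z_0(\varphi_n)<1$. ∎

Consider Boolean circuits of fan-in two with at most $k$ nodes, whose inputs are members of $C$. Let $\mathcal L_k$ consist of the functions that agree, on each set of at most $2^d$ points, with some such circuit. A circuit with $k'$ gates and inputs from $\mathcal L_{k_1},\mathcal L_{k_2},\dots$ computes a member of $\mathcal L_{k'+k_1+k_2+\cdots}$.

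**Lemma 3** *If $k$ is small, then $opt(\mathcal L_k)$ is small.*

PROOF: In a tree of height $n\le2^d$, every branch followed by a member of $\mathcal L_k$ is followed by a circuit. The branch is determined by the gates and wires of the circuit, together with the trials at which the standard optimal algorithm errs on each input. So a complete mistake tree of such a height satisfies $2^n\le(k+1)^{O(k)}(n+1)^{dk}$. ∎

Sharper bounds of this kind are given by Ghazi et al. (2021b).

**Lemma 4** *Let $P(x)$ be the mean of $g(x)$ under a distribution on $\mathcal L_k$. Let $\alpha<\beta$, and suppose that $\alpha<P(x)<\beta$ for at most $2^d$ points. Then some member of $\mathcal L_{k'}$, with $k'=O(kd/(\beta-\alpha)^2)$, is 0 wherever $P\le\alpha$ and 1 wherever $P\ge\beta$.*

PROOF: Put $\gamma=(\beta-\alpha)/10$. By Hoeffding's inequality, on any $2^d$ points $P$ is within $\gamma$ of an average of $O(d/\gamma^2)$ functions from the distribution. Fix such an average $P_1$ for the intermediate points. At those points, let the desired function be 1 exactly when $P_1\ge(\alpha+\beta)/2$.

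Given any $2^d$ points, take a second average $P_2$ that is accurate on them. Consider the circuit that outputs 1 if $P_2\ge\beta-\gamma$, outputs 0 if $P_2\le\alpha+\gamma$, and otherwise uses the rule for $P_1$. It agrees with our function on the given points. ∎

Let $k_0=O(d)$ be the size given by Lemma 4 for distributions on $C$ and thresholds $0.1$ and $0.9$. We call the members of $\mathcal B=\mathcal L_{k_0}$ *bases*. Note that $C\subseteq\mathcal B$. Let $\beta(h)$ be a base nearest to $h$.

We measure long-term progress as follows. For a function $u$, an integer $0\le j\le T$, and a set $Y$ of $jK$ points, give $g\in C$ the weight $\varphi(g)=2^{-|Y\cap(g\Delta u)|/K}$. Let $\Phi(u)$ be the minimum over $j$ and $Y$ of

$$\log Z_{T-j}(\varphi)+j/100,$$

and let $Y(u)$ attain it. We call $u$ *checked* if $f$ differs from $u$ on at most $4\delta K$ points of $Y(u)$.

**Lemma 5** *Let $u$ be checked. Then $-1\le\Phi(u)\le d\log(T+1)$. If $u'$ differs from $u$ on at most $K/20$ points of $Y(u)$, then $\Phi(u')\le\Phi(u)+0.05$. If in addition $\mathrm{dist}(u,u')\ge2K$, then $\Phi(u')\le\Phi(u)-0.9$.*

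PROOF: Taking $j=0$ gives the upper bound. For the minimizing $j$ and $\varphi$, the weight of $f$ gives $\Phi(u)\ge j/100-1$. In particular $n=T-j\ge1$. Using $Y(u)$ for $u'$ multiplies each weight by at most $2^{0.05}$, which proves the second statement.

For the third, take a set $Y'$ of $K$ points of $(u\Delta u')\setminus Y(u)$. Let $t(g)$ be the fraction of $Y'$ on which $g$ differs from $u$. By convexity, $2^{-t(g)}$ is at most the average over $x\in Y'$ of $2^{-[g(x)\ne u(x)]}$, and similarly for $1-t(g)$. Subadditivity and (1) give

$$Z_{n-1}(\varphi2^{-t})+Z_{n-1}(\varphi2^{-(1-t)})\le\tfrac32Z_n(\varphi).$$

By minimality, the first term is at least $2^{-0.01}Z_n(\varphi)$. So the second is at most $0.507Z_n(\varphi)$. Using $Y(u)\cup Y'$ for $u'$, we obtain $\Phi(u')\le\Phi(u)+0.05+0.01+\log0.507$. ∎

## 5. Anchors and notebooks

A search keeps two main records. An *anchor* remembers approximately where the search began. A *notebook* holds weighted examples. For each we prove that few values are compatible with any one hypothesis.

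Let $\mathcal A_j=\mathcal L_{k_j}$, where $k_j=k_0+3jd^8(k_0+5)$. Let $D$ be a small bound on $opt(\mathcal A_j)$ for all $j\le9d^5$.

An anchor consists of an index $j$, a function $a\in\mathcal A_j$, a radius $R$, and a list $E$ of points at which $f$ is known to differ from $a$. Initially $j=0$, $R=2K$ and $E$ is empty. Ranks and certificates are taken in $\mathcal A_j$. The hypothesis will always agree with $a$ on $S(a,E)$. We call $(a,E)$ *maximal* if no member of $\mathcal A_j$ that agrees with $a$ outside $E$ has a larger rank.

**Algorithm 1 (anchor update)**

After a mistake at a point of $S(a,E)$, append the point to $E$. Then apply the first of the following steps whose condition holds, if there is one.

1. If $(a,E)$ is not maximal, take a member $a\oplus L$ of larger rank with $L\subseteq E$. Record the true examples on a $1/4$-net in $L$ for the sets on which bases agree with $a$. Move by $L$.

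2. If $|E|=m$, record the true examples on a $1/2$-net in $E$ for unions of at most $2d^8+1$ such sets. Let $V$ be the class of bases consistent with these examples. If no member of $V$ is within distance $R$ of $a$, drop the anchor. Otherwise let $L=a\Delta u$ for such a member $u$. While some member of $V$ agrees with $a$ on more than $F/d^6$ points of $L$, delete those points from $L$. Then increase $j$ by one and move by $L$.

To *move by $L$*, replace $a$ by $a\oplus L$, subtract $|L|/2$ from $R$, and empty $E$. If $R$ becomes negative, drop the anchor.

**Lemma 6** *The numbers of moves and of recorded examples are small, and $j\le9d^5$. The moves after which the anchor is kept have total size at most $4K$. Altogether the moves change at most $9F/d$ values of $a$ from right to wrong. A base that is within the radius before an update, and is consistent with the examples recorded, is within the radius afterwards. In particular, there is no such base when the anchor is dropped.*

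PROOF: In step 2 we start with $|L|\le2K$, so there are at most $2d^8$ deletions, and $a\oplus L\in\mathcal A_{j+1}$. The complement of the final $L$ is a union of agreement sets that misses the net. Hence $|L|\ge m/2$.

In both steps, a base consistent with the recorded examples agrees with $a$ on at most a quarter of $L$. The move therefore reduces its distance from the anchor by at least $|L|/2$. This proves the statement about the radius. The bound $4K$ follows from the initial value of $R$, and it shows that step 2 occurs at most $8d^5+1$ times. For each $j$, step 1 occurs at most $2D$ times, since it raises the rank. Step 1 makes no value wrong, and step 2 makes at most $F/d^6$ values wrong, because $f\in V$. ∎

**Lemma 7** *Fix $j$, a function $u$, and a number $\ell\ge m$. The number of pairs $(a,E)$ that can occur between updates, with $\mathrm{dist}(a,u)\le\ell$ and $u=a$ on $S(a,E)$, is at most $2^{O(D\log\ell+md)}$.*

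PROOF: Given $a$, each entry of $E$ is specified by its place in the preceding certificate. So it suffices to count the functions $a$. For each of them fix a list $E_a$, and note that $(a,E_a)$ is maximal and $|E_a|\le m$. The set $S_a=S(a,E_a)$ is disjoint from $B_a=(a\Delta u)\cup E_a$.

Choose a random set containing each point independently with probability $1/(2\ell+1)$. It contains $S_a$ and misses $B_a$ with probability $\ell^{-O(D)}$. Hence some subfamily $\mathcal F$, containing an $\ell^{-O(D)}$ fraction of the functions, has $S_{a'}\cap B_a=\emptyset$ for all $a,a'\in\mathcal F$.

For such a pair, $a$ agrees with $a'$ on $S_{a'}$, and $S_{a'}$ avoids $E_a$. By symmetry the two certificates have equal cost. Lemma 1 now gives

$$a\Delta a'\subseteq E_a\cup E_{a'}.\tag{3}$$

Let $t=2^{d+1}$, and suppose that $|\mathcal F|>(2m)!\,t^{2m}$. Apply (D) to the differences from a fixed member. We obtain a function $a^*$ and members $a_i=a^*\oplus P_i$, for $i=1,\dots,t$, with disjoint sets $P_i$. Any $2^d$ points miss some $P_i$, so $a^*\in\mathcal A_j$.

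At most one $P_i$ is empty, and at most $2D+2$ of them meet $S(a^*,\emptyset)$. By (3), $P_i\setminus E_{a_i}\subseteq E_{a_1}$ for $i>1$, so at most $m+1$ of them fail to lie in $E_{a_i}$. For any other $i$, Lemma 1 shows that $a_i$ has smaller rank than $a^*$. This contradicts maximality. ∎

We turn to the notebook. Its parameters are $s,\varepsilon_0,\omega_0,\varepsilon_1,\omega_1$, fixed below. Put $N=s/\omega_1$ and $r_0=2^{100(N+d)}$. Let $r_1$ be a power of two that is at least $4\max(r_0,|X|/\varepsilon_1)$.

**Definition 3** A *tag* consists of an integer $1\le n\le T$, a constant $c\ge0$, integers $\sigma\le s$ and $i$, and a class $Ex$ of *excluded* bases. A *position* $p$ for this tag consists of:

- a function $v$, its *center*;
- a measure $\kappa$ on $X$, its *kernel*, whose atoms are multiples of $\omega_1$;
- a power of two $val(p)\in[r_0,r_1]$;
- a measure $\nu$ whose atoms are at most $16^{-|\kappa|}/val(p)$, where $|\kappa|$ is the number of atoms of $\kappa$.

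The mass of $\kappa+\nu$ must be at most $\sigma$, so $|\kappa|\le N$. The *penalty* of a base $g$ is

$$\lambda(g)=c+\varep_{1}(1-|\kappa|/N)+(\kappa+\nu)(g\Delta v).$$

Put $\zeta_n=(T+1)^d\,0.95^{T-n}$, and evaluate $Z_n$ on the class $C$. A label $y$ is *safe* at $x$ if

$$Z_{n-1}\big(2^{-M(\lambda(g)+[g(x)=y])}\big)\le\zeta_{n-1}.$$

We require the following.

**(P1)** Every excluded base has penalty at least 1.

**(P2)** $Z_n(2^{-M\lambda})\le\zeta_n$.

**(P3)** The label $v(x)$ is safe except at no more than $i$ points, all in the support of $\kappa$.

Let $\varphi=2^{-M\lambda}$ and $\pi=\pi_{n-1}(\varphi)$. *Every label of $\pi$-probability at least $0.1$ is safe.* Indeed, (2) gives $Z_{n-1}(\varphi_{x,y})\ge0.1\,Z_{n-1}(\varphi_{x,1-y})$, so (1) gives

$$Z_{n-1}(\varphi_{x,1-y})+2^{-M}Z_{n-1}(\varphi_{x,y})\le0.95\,Z_n(\varphi).$$

Thus (P2) implies that each point has a safe label.

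For each tag we retain one position for each possible center, kernel and value. We go through these in order of non-increasing value. We *choose* $p$ unless some previously chosen $p'$ has the same kernel, has $v'=v$ on its support, and has $\mathrm{dist}(v,v')\le\sqrt{val(p')}$.

A chosen position $p'$ is an *option* for a position $p$ with the same tag if the atoms of $\kappa'$ form a proper subset of those of $\kappa$, the centers agree on the support of $\kappa'$, and

$$\mathrm{dist}(v,v')\le2^{|\kappa|}\sqrt{val(p')}.$$

The *successor* of $p$ is an option of greatest value, if there is one. If $p'$ succeeds $p$ and $p''$ succeeds $p'$, then

$$val(p'')<4\,val(p'),\tag{4}$$

since otherwise the triangle inequality would make $p''$ an option for $p$.

The learner passes to a successor only after verifying that $\nu'(f\Delta v')\le\varepsilon_1$. It makes every other change by a *rewrite*. For this purpose we view the penalty as a constant plus a weighted count of violated examples. To *cancel* a false example is to transfer its weight to the constant. To *record* a true example is to cancel the opposite example and add the true one with weight 1. Neither operation lowers any penalty or changes the penalty of $f$.

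After these operations, a rewrite uses (C) to approximate the penalty from above on $\mathcal B$, making the constant and the weights multiples of a unit. A *major* rewrite has error $\varepsilon_0$ and unit $\omega_0$. A *minor* rewrite has error $\varepsilon_1$ and unit $\omega_1$, which divides $\omega_0$.

The result is an *original* position. The new constant is $c$, the new weights form $\kappa$, and $\nu=0$. The center is given by the examples on the support of $\kappa$, and by the least safe label elsewhere. We let $\sigma$ be the mass rounded up, and $i$ the number of unsafe labels of the center. The value of an original position plays no role.

A search starts with $n=T$, mass at most $20T$, and $\lambda(f)\le80\delta$. It makes a major rewrite at the start, and whenever the anchor moves or is dropped. It also makes one when a safe prediction is wrong: it then records the example and decreases $n$, which preserves (P2) by the definition of safety. It makes a minor rewrite only to cancel an unsafe label of the center.

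Thus the number of major rewrites has a small bound $N_0$, and the mass has a small bound $s$. Take $\varepsilon_0=1/(1000N_0)$, then $\omega_0$ from (C), then $\varepsilon_1=\varepsilon_0\omega_0/s$, and then $\omega_1$ from (C). The numbers $N$ and $\log r_0$ are small.

**Lemma 8** *Throughout a search, $\lambda(f)\le0.01$ and $n\ge1$, and the number of rewrites is small. If fewer than $\rho$ points have two safe labels, then there is a base $b\notin Ex$ all of whose labels are safe.*

PROOF: After a major rewrite, $i\le s/\omega_0$. A minor rewrite removes an unsafe example, adds no example, and keeps safe labels safe. So it lowers $i$, and there are at most $N_0s/\omega_0$ minor rewrites.

Between rewrites the kernel only loses atoms, while the second term of the penalty and the contribution of $\nu$ to $\lambda(f)$ are each at most $\varepsilon_1$. Hence

$$\lambda(f)\le80\delta+3N_0\varepsilon_0+3(N_0s/\omega_0)\varepsilon_1<0.01.$$

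Now (P2) gives $\zeta_n\ge2^{-M/100}>\zeta_0$, so $n\ge1$.

Apply Lemma 4 to $\pi$ with thresholds $0.1$ and $0.9$. We get a base $b$ each of whose labels has probability at least $0.1$. Its labels are therefore safe, and $\lambda(b)\le10\,\mathbf E_\pi\lambda$. By (A), and by comparison with the weight of $f$, the functions of penalty above $0.02$ have total probability at most $(T+1)^d2^{-M/100}$. All penalties are at most $s+1$. Thus $\lambda(b)\le0.3$, and $b$ is not excluded. ∎

**Lemma 9** *Fix a tag, a function $u$, and a power of two $r\in[r_0,r_1/2]$. Consider the positions that*

- *are original, or are chosen and have value at least $r/4$;*
- *have no successor of value greater than $r$;*
- *have $\mathrm{dist}(v,u)\le r^{1/4}$, with $v=u$ on the support of the kernel.*

*There are at most $r^{O(N)}$ of them.*

PROOF: For each kernel there is at most one original position of this kind. There is also at most one chosen position, since two would have centers more than $\sqrt r/2$ apart.

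Regard kernels as sets of atoms, and put $t=4Nsr16^N$. If there are more than $N!\,(2^Nt+1)^N=r^{O(N)}$ kernels, then (D) gives a sunflower with $2^Nt+1$ members. Let $\kappa$ be its core. We can select $t$ members that have non-empty petals and have the same unsafe points in the core. We will merge their positions into a single position of value $2r$.

Let $\gamma=\varepsilon_1/(2N)$. Let $W$ consist of the points outside the core at which $u$ is unsafe for more than $\gamma t$ members. By (P3), $|W|\le(r^{1/4}+N)/\gamma$. For each member, add its petal to its measure $\nu$, and remove the mass at points where its center differs from $u$. Average the results, remove the mass on $W$, and call this measure $\bar\nu$.

Put $q=4r16^{|\kappa|}$. Each member's measure $\nu$ has atoms at most $1/q$. Each point occurs in at most $N$ petals, with mass at most $s$ in each. Hence the average has atoms at most $2/q=16^{-|\kappa|}/(2r)$. The mass removed, on average, is at most $(r^{1/4}+2|W|)/q\le\gamma$.

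Form the penalty $\bar\lambda$ from $\kappa$, $\bar\nu$ and the labels $u$. Its second term exceeds that of every member by at least $2\gamma$. So $\bar\lambda$ is at least $\gamma$ plus the average of the members' penalties. This gives (P1), and convexity gives (P2).

If $u(x)$ is unsafe for at most $\gamma t$ members, then the quantity in the definition of safety is at most

$$2^{-M\gamma}\big((1-\gamma)\zeta_{n-1}+\gamma\zeta_n\big)\le\zeta_{n-1}.$$

We therefore satisfy (P3) by taking the center to be $u$ outside $W$ and a safe label on $W$. This center is within $r^{1/4}+|W|\le\sqrt r$ of the center of every member.

Some chosen position $p'$ with $val(p')\ge2r$ has the same kernel and kernel labels as the merged position, and has its center within $\sqrt{val(p')}$ of the merged center. Then $p'$ is an option for every member, a contradiction. ∎

## 6. The memoryless algorithm

We describe the algorithm in terms of states. Section 7 will assign distinct hypotheses to them.

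The basic operation is to *test* a class $\mathcal R$ against a *reference* function. A test runs the rule of Lemma 2, with $\theta=\min(\varepsilon_1/(4s),d^{-4})$, until no member of $\mathcal R$ remains. It receives only true examples, so when it ends we know that $f\notin\mathcal R$. During a test, the *room* is the set of points at which the current distribution differs from the reference with probability more than $\theta$.

We will use a class $\Gamma$ of reserved hypotheses, disjoint from $\mathcal B$. Each $u\in\Gamma$ has a set $Q(u)$ of $O(F/d)$ points with the following property, for every $f\in C$:

$$\text{if }u'\in\Gamma\text{ agrees with }f\text{ on }Q(u)\cap(f\Delta u),\text{ then }\mathrm{dist}(u,u')\ge\eta F/500.\tag{5}$$

In particular $u\oplus Q(u)\notin\Gamma$. We construct $\Gamma$ in Section 7 from the sketch searches below, which do not refer to it.

**Algorithm 2 (memoryless algorithm)**

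The first search has no anchor, an empty notebook, and no excluded bases. Every later search starts at a checked base $a$, which becomes its anchor. Let $\Lambda$ be $\Phi(a)-0.9$ rounded up to a multiple of $0.1$. This number stays fixed during the search, and at all times

$$Ex=\{u\in\mathcal B:\ \Phi(u)>\Lambda\ \text{ and }\ \mathrm{dist}(u,a)>R\}.$$

The second condition is omitted once the anchor is dropped. The initial notebook gives weight $20/K$ to each point of $Y(a)$, labeled by $a$. Lemma 5 gives (P1) initially, and Lemma 6 shows that anchor updates preserve it.

While it has an anchor, a search is of one of two kinds.

An *exact search* also stores a function $w$. Whenever $\mathrm{dist}(w,a)$ exceeds $2F/\eta$, it replaces $w$ by $a$. When the learner rests at $h$ and makes a mistake at $x$, it starts an exact search at $\beta(h)$ with $w=h\oplus\{x\}$.

A *sketch search* is started from a function $w$ with $F<\mathrm{dist}(w,\beta(w))\le2\delta K$, at the base $a=\beta(w)$. It does not store $w$. It stores a measure $\mu$, the *sketch*, that initially approximates counting measure on $w\Delta a$ within $\eta F/10$ on all sets in $\mathcal L_k$. Here $k$ is small, but large enough to express the set of points changed by all the anchor moves, combined with any three bases. By (C), applied to counting measure divided by $F$, the sketch is a multiset of a small number of points of fixed weight. A point is deleted from the sketch when an anchor move changes it.

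In position $p$, a search follows the first case that applies.

1. Suppose that $p$ has a successor $p'$, and either there is no anchor or $val(p')\ge\mathrm{dist}(a,v)$. Test $\{g\in C:\nu'(g\Delta v')>\varepsilon_1\}$ against $v$. Then pass to $p'$.

2. Suppose that there is an anchor and $\mathrm{dist}(a,v)\ge10K$. Test the class of bases within distance $R$ of $a$ against $v$. Then record the examples of this test and drop the anchor. This preserves (P1).

3. Suppose that at least $\rho$ points have two safe labels. Take these points as the room and $v$ as the reference, and wait for a mistake.

4. Otherwise take the base $b$ of Lemma 8 as the reference. Write $[Y,t]$ for $\{g\in C:|Y\cap(g\Delta b)|>t\}$.

   (a) If there is no anchor, test $[Y(b),\delta K]$ and rest at $b$.

   (b) In a sketch search, test in turn $[Y(b),\delta K]$, then $[a\Delta b,\eta F/10]$, then $\{g\in C:\mu(g\Delta b)>\eta F/5\}$. Rest at $b$.

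   (c) In an exact search with $\mathrm{dist}(w,b)>\delta K$, test $[Y(b),\delta K]$ and then $[w\Delta b,\eta\delta K]$. Rest at $b$.

   (d) In any other exact search, let $w'=w\oplus Q(w)$ if $w\in\Gamma$, and $w'=w$ otherwise. Test $[Y(\beta(w')),\delta K]$. Rest at $w'$ if it is within distance $F$ of a base. Otherwise start a sketch search from $w'$.

Some predictions are *pinned*. In order of precedence, the points of $S(a,E)$ are pinned to $a$; the points of $w\Delta a$, or of the sketch, are pinned to $1-a$; and the points of the kernel are pinned to $v$. At an unpinned point outside the room, the prediction is that of the reference.

After a mistake at $x$, the search applies the first applicable row of Table 1. After any of the first four rows, the tests start afresh.

*Table 1.* The response of a search to a mistake at $x$.

| *condition* | *action* |
|---|---|
| $x\in S(a,E)$ | run Algorithm 1 |
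| $x$ is in $w\Delta a$, or in the sketch | correct $w$ at $x$, or delete $x$ from the sketch |
| the prediction was safe | record the example, decrease $n$, make a major rewrite |
| $x$ is in the kernel | cancel the example at $x$, make a minor rewrite |
| otherwise | give the example to the current test |

The reference is safe outside the kernel. So in the last row the prediction differed from the reference. This means that $x$ is in the room and that $f$ agrees with the reference there, as Lemma 2 requires.

**Lemma 10** *Whatever values the hypotheses take at the unpinned points of the room, Algorithm 2 makes a number of mistakes polynomial in $d$.*

PROOF: In one search, the first two rows of Table 1 apply $O(F)$ times between anchor moves. The next two rows apply a small number of times in all. Between these events the search passes through at most $N+1$ positions and runs at most three tests in each. So each search makes polynomially many mistakes. It remains to count searches.

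Call a function a *station* if the learner rests at it or starts a sketch search from it. Every station $h$ has $\mathrm{dist}(h,\beta(h))\le2\delta K$, and $\beta(h)$ is checked. In case 4(d) this follows from $\mathrm{dist}(w',b)\le1.5\delta K$, which gives $\mathrm{dist}(\beta(w'),b)\le3\delta K$. In the other cases it is immediate.

Call a search *far* if it ends in case 4(a). By Lemma 8, a far search from $h$ ends at a base $b$ with $\Phi(b)\le\Phi(\beta(h))-0.8$. Any other search ends within distance $15K$ of its starting station, by Lemma 6 and the inequality $\mathrm{dist}(v,b)\le\rho+N$.

Between far searches, the stations and the successive values of $w$ form a walk. The *length* of a step is the number of values that it changes, and a change is *bad* if it makes a value wrong. There are three kinds of steps. A *correction* has length 1 and is not bad. A *detour* replaces $w$ by $w\oplus Q(w)$. The remaining steps are *jumps*. We claim that every jump has length more than $F$, and that at most an $\eta$ fraction of its changes are bad.

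In case 4(c) this follows from the second test. When $w$ is replaced by $a$, the bad changes lie in the initial set $w\Delta a$ or were made by anchor moves. There are at most $F+1+9F/d\le2F$ of them, and the length exceeds $2F/\eta$.

A sketch search jumps from its starting function $w$ to a base $b$, so its length exceeds $F$. Let $a_0$ and $a$ be its first and last anchors, and consider a point at which $w=f\ne b$. There are three possibilities.

- We have $a\ne b$ there. By the second test, there are at most $\eta F/10$ such points.
- We have $a=b$, and some anchor move changed the point. The last such change was bad, so there are at most $9F/d$ such points.
- No move changed the point, and $f\ne a_0=b$. Then the point lies in $w\Delta a_0$. No point of this description has been deleted from the sketch. By the third test and the accuracy of the sketch, there are at most $3\eta F/10$ such points.

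The total is less than $\eta F$, proving the claim.

Between two detours there is either a jump or, by (5), at least $\eta F/500-O(F/d)$ corrections. Consequently any portion of the walk of length $l$ has at most $2\eta l+O(F/d)$ bad changes.

Start at a station $h$, and continue until a far search is completed or a station at distance at least $3K$ from $h$ is reached. Call this an *epoch*. Let $h'$ be a station reached in the epoch without a far search, by a walk of length $l$. The distance to $f$ has fallen by $l$ minus twice the number of bad changes. It has fallen by at most $\mathrm{dist}(h,h')\le18K$. Hence $l\le20K$, and there are at most $\delta K$ bad changes.

On $Y(\beta(h))$, the functions $h$ and $f$ differ in at most $6\delta K$ points. Therefore $h$ and $h'$ differ there in at most $7\delta K$ points, and their bases differ in at most $11\delta K<K/20$. By Lemma 5, the epoch lowers the value of $\Phi$ at the current base by at least $0.75$, whichever way it ends. So there are $O(d\log T)$ epochs.

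Every exact search after a rest begins with a correction and is followed by at most one sketch search. Thus each epoch contains $O(K)$ searches. ∎

## 7. Transforming states into hypotheses

The state of a search consists of its kind, its anchor, its function $w$ or sketch, the number $\Lambda$, its tag and position, the number of the current test, and the examples of that test. We consider only states that can occur for a target in $C$ and in which a prediction is required. All numerical parts of the state take a small number of bits. For the constant $c$, this holds because it is a multiple of $\omega_1$ and is at most $\lambda(f)$.

Define the *width* $\ell$ of a state to be $val(p')$ in case 1, $\mathrm{dist}(a,v)$ in case 2, and $K$ otherwise. Call a state *narrow* if it is in one of the last two tests of case 4(b) and its room has fewer than $\rho$ points. Call all other states *wide*.

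**Lemma 11** *The room of a wide state has at least $\lceil F\sqrt d\rceil\lceil\log\ell\rceil$ unpinned points. In a narrow state, the distribution of the test differs from the reference with probability at least $2\theta$ at no fewer than $\eta F/20$ points.*

PROOF: Suppose that, under a measure of mass at most $t/(4\theta)$, every member of the tested class differs from a given function on a set of measure at least $t$. By averaging, the points at which the probability of disagreement is at least $2\theta$ have measure at least $t/2$.

In case 1, apply this to $\nu'$ and $v'$. The room has at least $\varepsilon_1\ell/2-2^N\sqrt\ell$ points. In case 2, counting measure on $a\Delta v$ gives at least $0.4\ell$ points. In case 3 the room has at least $\rho$ points by definition.

In case 4, the sets $Y(\cdot)$ have at most $TK$ points, and $a\Delta b$ and $w\Delta b$ have at most $11K$. Every test except the last two of 4(b) therefore has a room of at least $\eta\delta K/2\ge\rho$ points. Each member of those last two classes differs from $b$ on at least $\eta F/10$ points of a fixed set of size at most $11K$. For the third test, this is the set that was sketched. This proves the statement about narrow states.

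Finally, there are only $O(F)$ pinned points, while $\ell\ge K=Fd^2$ always and $\ell\ge r_0$ in case 1. The statement about wide states follows. ∎

The *field* of a wide state consists of the first $\lceil F\sqrt d\rceil\lceil\log\ell\rceil$ unpinned points of its room. A function is *legal* for a wide state if it has the pinned values and agrees with the reference at all other points outside the field. For a narrow state we use the whole room in place of the field. From now on we allow only legal hypotheses.

**Lemma 12** *A function $u$ is legal for at most $2^{O(Fk)}$ states with $\lceil\log\ell\rceil=k$. It is legal for at most $2^{O(F/d^2)}$ narrow states.*

PROOF: If there is an anchor, then $\mathrm{dist}(a,u)\le20\ell$, and $u$ agrees with $a$ on $S(a,E)$. By Lemma 7, the anchor can be specified in $O(Dk+F/d^2)$ bits. The set $w\Delta a$, or the support of the sketch, lies in $(u\Delta a)\cup S(a,E)$. Specifying it takes $O(Fk)$ bits in an exact search, and a small multiple of $k$ in a sketch search.

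Next specify $v$ on that set and on $S(a,E)$, and change $u$ accordingly. The resulting function agrees with $v$ on the kernel. Let $r$ be the least power of two that is at least $r_0$, the value of the successor, and $\mathrm{dist}(a,v)$, omitting any of these that is undefined. The resulting function is within $r^{1/4}$ of $v$. Also $r\le r_1/2$, since the class tested in case 1 is empty unless $val(p')<|X|/\varepsilon_1$.

If $p$ is not original, it was entered through case 1 with the present anchor, if any. Hence $\mathrm{dist}(a,v)\le val(p)+2^N\sqrt{val(p)}\le2\,val(p)$. Together with (4), this gives $val(p)\ge r/4$. So Lemma 9 specifies the position in $O(N\log r)$ bits. Since $r\le\max(r_0,2\ell)$, this is a small multiple of $k$.

Lastly, each example of the current test is specified by its place in the field or narrow room from which it came. This again takes a small multiple of $k$ bits in all. For a narrow state $k\le d$, and both bounds follow. ∎

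PROOF OF THEOREM 3: We first assign hypotheses to the narrow states. We include every narrow state that can occur in a sketch search started from any function $w$ with $F<\mathrm{dist}(w,\beta(w))\le2\delta K$, for any target for which $\beta(w)$ is checked. This collection does not depend on $\Gamma$.

Fix such a state, with reference $b$. Apply Lemma 4 to the sets $g\Delta b$ under the distribution of the test, with thresholds $\theta$ and $2\theta$. By Lemma 11, we obtain a subset $A$ of the room with at least $\eta F/20$ points, belonging to $\mathcal L_k$ for a small $k$.

Let $H=8d(opt(\mathcal B)+1)$. Take an initial segment $Z$ of $A$ whose size is a multiple of $H$ between $\eta F/50$ and $\eta F/20$. Divide $Z$ into $H$ equal consecutive blocks, and reverse $b$ on each block independently with probability $1/2$. By Hoeffding's inequality, a given base differs from the result on at most $|Z|/4$ points of $Z$ with probability at most $e^{-H/8}$. By (A), some outcome differs from every base on more than $|Z|/4$ points of $Z$. Fix this outcome.

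Impose the pinned values, and allow arbitrary values on the first $F/d$ unpinned points of $Z$. This gives $2^{F/d}$ legal candidates for the state. By Lemma 12 and (E), the narrow states can be given distinct candidates. Let $\Gamma$ be the class of functions assigned.

Each $u\in\Gamma$ is within distance $F$ of a base. It differs from every base on at least $|Z|/5$ points of its set $Z$, so $\Gamma$ is disjoint from $\mathcal B$. It is specified by a base, a member of $\mathcal L_k$, at most $H$ intervals of $X$, and at most $2F/d$ further points. Hence the number of restrictions of $\Gamma$ to $n$ points is at most a small power of $n+1$ times $\sum_{i\le2F/d}\binom ni$.

It follows that the sets

$$Z\cap(f\Delta u)\setminus(u'\Delta u),\qquad f\in C,\ u'\in\Gamma,$$

have VC dimension $O(F/d)$. Let $Q(u)$ be a $1/10$-net in $Z$ for them. If $u'$ agrees with $f$ on $Q(u)\cap(f\Delta u)$, then the displayed set misses the net. So $u'$ differs from $u$ on at least $|Z|/5-|Z|/10\ge\eta F/500$ points. This proves (5), and completes the definition of Algorithm 2.

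Now consider the wide states. A field has $n\ge F\sqrt d$ points. By (A), at most half of the $2^n$ patterns on it belong to functions within distance $F$ of a base. Give each wide state the uniform distribution on its legal functions that are farther than $F$ from every base. By Lemma 12, the total probability of any function is at most

$$\sum_{k\ge1}2^{O(Fk)}\,2^{1-F\sqrt d\,k}<1.$$

By (E), the wide states can be given distinct hypotheses of this kind.

The hypothesis now determines the state. A function farther than $F$ from every base represents at most one wide state. A member of $\Gamma$ represents one narrow state. A function at which the learner rests is within distance $F$ of a base and is not in $\Gamma$, and a resting learner keeps nothing else. After a mistake at $x$, the true label is $1-h(x)$, so the next hypothesis depends only on $h$ and $x$. Define $U$ arbitrarily on pairs that never occur. The learner is memoryless, and Lemma 10 bounds its mistakes. ∎

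## 8. Conclusion

Every class on a finite instance space satisfies

$$opt(C)\le mem(C)\le(opt(C)+2)^{O(1)},$$

and there are classes with $mem(C)=\Omega(opt(C)^2)$ and arbitrarily large $opt(C)$. Thus a learner can be normalized so that it is nothing more than its current hypothesis. Unlike the transformation to a conservative algorithm, this one has a price, but the price is polynomial. Theorem 2 shows that attributes known to be irrelevant, ordinarily a burden, can serve the learner as storage.

The exponent in Theorem 3 is large, and we have not tried to reduce it. Is the true exponent 2? The lower bound uses instance spaces whose size is a tower of exponentials in $opt(C)$, and we do not know whether a superlinear loss can occur on much smaller spaces. Finally, our assignment of hypotheses to states comes from Hall's theorem. It would be useful to know for which classes a memoryless learner with few mistakes can also be computationally efficient.
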